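# Risk-Sensitive Peak-Aware Scheduling with Several Generators: Sharp Rates and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A microgrid that faces a peak charge must decide when to move load from its own generators to the grid. The risk-sensitive Bahncard model treats this move as all-or-nothing, although an operator with several generators can make it one generator at a time. We ask how much tail risk this freedom removes. For identical on/off generators and the $\mathrm{CVaR}_\delta$-competitive ratio, we prove three kinds of results. (1) With $n$ generators, the optimal ratio exceeds the risk-neutral one by $\Theta(\delta/n)$. In the ski rental case it equals $\frac{e}{e-1}+\frac{\delta}{2n}+O(\delta/n^2)$. (2) For fixed $n$ and $\delta\to1$, the benefit of randomization is either *exponentially small* or *linear* in $1-\delta$, depending on the discount $\beta$. We find the exact exponent and the exact slope. With two generators, the transition occurs at $\beta=(\sqrt5-1)/2$. (3) For arbitrary loads, any guarantee on expected cost, including a *learning-augmented* one, becomes a CVaR guarantee for an additive $O(\delta)$ times the peak charge of one generator. This order is optimal.

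## 1. INTRODUCTION

In peak-aware energy scheduling, raising the peak grid draw costs a one-time fee and gives access to cheaper electricity afterwards [18]. For one unit of load this is the Bahncard problem [8]. Its optimal competitive ratio is $2-\beta$ for deterministic algorithms and $e/(e-1+\beta)$ for randomized ones.

The randomized guarantee holds only on average, which has prompted work on tail constraints [6, 5, 2] and on the CVaR-competitive ratio [4]. For ski rental, Christianson et al. [4] showed that the optimal $\mathrm{CVaR}_\delta$ ratio is $2-2^{-\Theta(1/(1-\delta))}$. Himmelreich, Christianson and Wierman [10], whose work is our starting point, extended this theory to the Bahncard problem and introduced risk-sensitive robustness. The closed-form guarantees in both works approach the deterministic ratio exponentially fast as $\delta\to1$.

Both problems involve one indivisible purchase. If the purchase is perfectly divisible, risk disappears, since a randomized algorithm can be replaced by its average [7, 3]. A fleet of on/off generators lies between these extremes. It gives an instance of multislope ski rental, whose deterministic [1, 9] and risk-neutral [13] versions are well understood, but for which we know of no risk-sensitive analysis.

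We therefore ask two questions: *how quickly does the price of risk fall as the number of generators grows*, and *does randomization remain almost useless to a very risk-averse operator once there is more than one generator?* Section 3 gives the answers and Section 4 proves them. Our comparisons with [10] refer to its extended abstract.

## 2. BACKGROUND

We first recall the performance metrics. Throughout, $\varepsilon:=1-\delta$, $\{y\}$ is the fractional part of $y$, and the probability space is atomless. We call its outcomes *runs*.

**DEFINITION 2.1** ([16]). *For a bounded random variable $Y$ and $\delta\in[0,1)$,*
$$\mathrm{CVaR}_\delta[Y]=\min_{w}\Big(w+\tfrac1\varepsilon\,\mathbb E(Y-w)^+\Big)=\max_{\Pr(A)=\varepsilon}\mathbb E[Y\mid A].\tag{1}$$
*We set $\mathrm{CVaR}_1[Y]=\operatorname{ess\,sup}Y$.*

CVaR is monotone and positively homogeneous, and it is subadditive over sums and integrals. It exceeds $\mathbb EY$ by at least zero and at most $\delta$ times the range of $Y$.

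**DEFINITION 2.2** ([4, 10]). *The $\delta$-CR of an algorithm is $\sup_\sigma \mathrm{CVaR}_\delta[\mathrm{ALG}(\sigma)]/\mathrm{OPT}(\sigma)$. A learning-augmented algorithm is $c$-consistent if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ under a correct prediction. Its $\mathrm{CVaR}_\delta$-robustness is its $\delta$-CR under arbitrary predictions.*

In the scheduling problem, an integer demand $d(\cdot)$ and a spot price $p(\cdot)\in[\beta p_g,p_g]$ are step functions revealed online, where $\beta\in[0,1)$. The operator draws an integer amount $\ell\in[0,d]$ from the grid. Unit-size generators supply the rest at price $p_g$. With the peak charge normalized to 1 per unit, the cost is
$$\int p\,d+\int(p_g-p)(d-\ell)+\max\ell .$$

**DEFINITION 2.3.** *A block load of size $n$ has $d\in\{0,n\}$. We write $\alpha_n(\delta)$ for the infimum of the $\delta$-CR on such loads, and $\alpha_\infty:=e/(e-1+\beta)$.*

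The case $n=1$ is the problem of [10]. Moving all $n$ units together achieves only $\alpha_1(\delta)$.

For a block load, define the normalized time $t=\int(p_g-p)\mathbf 1[d=n]$. Every schedule pays $\int p\,d\ge n\beta t/(1-\beta)$, so the worst case is $p\equiv\beta p_g$ and $d\equiv n$, with an unknown duration. A *strategy* is thus a random vector $X_1\le\dots\le X_n$ in $[0,\infty]$. We say that unit $k$ is *bought*, or moved to the grid, at time $X_k$. Let $N(t)$ count the $X_k\le t$. On duration $t$,
$$\mathrm{ALG}=\frac{n\beta t}{1-\beta}+N(t)+\int_0^t(n-N),\qquad \mathrm{OPT}=\frac{n\beta t}{1-\beta}+n\min(t,1).$$

Write a target ratio as $\alpha=1+(1-\beta)B/n$ with $B>0$, and put $r:=n-\beta B$. Then $\mathrm{ALG}-\alpha\,\mathrm{OPT}$ equals
$$W_B(t):=N(t)-\int_0^tN-B\min(t,1)+r(t-1)^+.\tag{2}$$
A strategy is *feasible for $B$* if $\mathrm{CVaR}_\delta[W_B(t)]\le0$ for all $t$. We call $B$ feasible if such a strategy exists. Increasing $B$ preserves feasibility.

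## 3. RESULTS

We begin with large fleets, where the price of risk is proportional to $\delta/n$.

**THEOREM 3.1.** *Define $\Delta_n(\delta)$ by $\alpha_n(\delta)=\alpha_\infty+\frac{1-\beta}{e-1+\beta}\cdot\frac{\Delta_n(\delta)}n$. As $n\to\infty$, uniformly in $\delta\in[0,1]$ and $\beta$,*
$$-O(\delta/n)\le\Delta_n(\delta)-\frac{(e-1)\delta}2\le\min(1,\delta/\varepsilon)+O(\delta/n).$$
*If $\beta=0$, then*
$$\alpha_n(\delta)=\frac e{e-1}+\frac{\delta}{2n}+O(\delta/n^2).$$
*If $\beta/(e-1+\beta)$ is irrational, as it is for every rational $\beta>0$, then $\liminf_n\Delta_n(\delta)=(e-1)\delta/2$.*

Since $\min(1,\delta/\varepsilon)\le2\delta$, we have $\alpha_n(\delta)-\alpha_\infty=\Theta(\delta/n)$ for every fixed $\beta$. For $\beta=0$, a randomized operator with $n$ generators does as well, to first order, as a deterministic operator with $n/\delta$.

We next fix $n$ and let $\delta\to1$. Put
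$$x_k(B):=\sum_{j=0}^{k-1}\frac1{B+j},$$
and let $b_k$ solve $x_k(b_k)=1$. Thus $b_1=1$ and $b_2$ is the golden ratio. For $M>0$ with $M\ne1$, let $c(M)$ solve $(e^c-1)/c=M$. We set $1/|c(0)|=0$.

**THEOREM 3.2.** *Fix $n$. All but finitely many $\beta\in[0,1)$ fall into one of the following cases for some $1\le m\le n$. In each case the optimal deterministic ratio is $\alpha_n(1)=1+(1-\beta)B^*/n$.*

*(a) Suppose $\frac{n-m}{b_m}<\beta<\frac{n-m+1}{b_m}$, or $m=n$ and $\beta=0$. Let $B^*=b_m$ and $\theta=\beta b_m-(n-m)\in[0,1)$. As $\delta\to1$,*
$$\alpha_n(1)-\alpha_n(\delta)=\Theta\big(e^{-\gamma/(1-\delta)}\big),\qquad \frac1\gamma=\frac1{|c(\theta)|}+\sum_{k=1}^m\frac1{c(b_m+k)}.$$

*(b) Suppose $m<n$ and $\frac{n-m}{b_{m+1}}<\beta<\frac{n-m}{b_m}$. Let $B^*=(n-m)/\beta$ and $s=(B^*+m)(1-x_m(B^*))\in(0,1)$. As $\delta\to1$,*
$$\alpha_n(1)-\alpha_n(\delta)\sim\frac{(1-\beta)J(s)}{\beta n}\,(1-\delta),\qquad J(s)=\begin{cases}s^2,&s\le\frac12,\\ \frac14-\frac12\ln(2-2s),&s>\frac12.\end{cases}$$

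With one generator, only case (a) occurs. For $\beta=0$ the exponent is $c(2)\approx1.25643$, so the closed-form algorithm of [4] has the optimal exponent. For $\beta>0$ the optimal exponent is strictly smaller than the exponent $c(2)$ of the closed-form bound in [10, Theorem 3.2].

With two generators, case (b) holds exactly when $\beta>(\sqrt5-1)/2$. There the best deterministic algorithm never buys the second unit, and it has some slack at the break-even time. A randomized algorithm can use that slack by spreading the second purchase over a period of length $\Theta(1/(1-\delta))$. Late purchases were already known to help with one unit [5, 10]. With two units, they can turn an exponentially small benefit into a linear one.

Arbitrary loads include unit loads, so their strict ratio cannot beat $\alpha_1(\delta)$. The next theorem shows that the loss is only additive, however large the load.

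**THEOREM 3.3.** *For every online algorithm $A$, with or without predictions, there is an online algorithm $A'$ such that on every instance*
$$\mathrm{CVaR}_\delta[A']\le\mathbb E[A]+\min(1,\delta/\varepsilon).$$
*In particular, $\mathrm{CVaR}_\delta[\mathrm{ALG}]\le\alpha_\infty\mathrm{OPT}+\kappa$ is achievable on all instances with $\kappa=\min(1,\delta/\varepsilon)$. It is not achievable with $\kappa<\frac{e-1}{2e}\delta$.*

Finally, in the ski rental case we find the learning-augmented trade-off to first order. As in [10], the prediction is the normalized duration.

**THEOREM 3.4.** *Let $\beta=0$. On block loads of size $n\to\infty$, uniformly in $\rho\ge2$ and $\delta$, the best consistency achievable with $\mathrm{CVaR}_\delta$-robustness $\rho$ is*
$$\rho\ln\frac\rho{\rho-1}+\frac{\delta}{2n(\rho-1)}\big(1+O(1/n)\big).$$

The first term is the optimal risk-neutral trade-off [15, 17].

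Three questions remain open. For $\beta>0$ and $0<\delta<1$, we have not determined where $\Delta_n(\delta)$ lies between the bounds of Theorem 3.1 for general $n$. We have not treated the boundary values of $\beta$ in Theorem 3.2. It would also be interesting to know the best choice of unequal generator sizes.

## 4. PROOFS

We drop the subscript of CVaR. To *rank* a set of runs of probability $a$ by a statistic is to index them by a uniform $u\in(0,a)$ so that the statistic is monotone in $u$.

### 4.1 The cost of integrality

The lower bounds rest on the following lemma. An integer-valued quantity whose CVaR stays below a rising budget must lag that budget by $\delta/2$ on average, whatever random offset is added to it.

**LEMMA 4.1.** *Let $H$ and $(Y_x)_{x\in[0,1]}$ be bounded and jointly measurable. Suppose each $Y_x-H$ is integer-valued and $\mathrm{CVaR}[Y_x]\le x$. Then $\int_0^1(x-\mathbb EY_x)\,dx\ge\delta/2$.*

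*Proof.* Assume $\delta<1$, since the case $\delta=1$ follows by taking a limit. Write $\{H\}=Q(U)$ with $U$ uniform on $(0,1]$ and $Q$ nondecreasing with values in $[0,1]$. Extend $Q$ by $Q(u+1)=Q(u)+1$, and let $\mu=\int_0^1Q$.

For $v\in\mathbb R$, let $U_v\in(v,v+1]$ be congruent to $U$ modulo 1, and let $Y^v=Q(U_v)$. Then $Y^v-H$ is an integer, $Y^v\in[Q(v),Q(v)+1]$, and $\mathbb EY^v=v+\mu$.

Given $x$, take $v=\mathbb EY_x-\mu$. For convex $\phi$, summing unit increments between $Y^v$ and $Y_x$ gives
$$\phi(Y_x)-\phi(Y^v)\ge\big(\phi(Q(v)+1)-\phi(Q(v))\big)(Y_x-Y^v).$$
The right side has mean zero. Taking $\phi(y)=(y-w)^+$ in (1), we obtain
$$x\ge\mathrm{CVaR}[Y_x]\ge\mathrm{CVaR}[Y^v]=A(v):=\frac1\varepsilon\int_{v+\delta}^{v+1}Q.$$
Hence $\mathbb EY_x\le V(x)+\mu$, where $V(x)$ is the largest $v$ with $A(v)\le x$.

The function $A$ is Lipschitz and nondecreasing, and $A(v)-v$ has period 1. Its mean over a period is $\frac1\varepsilon\int_\delta^1(z+\mu)\,dz-\frac12=\mu+\delta/2$. Substituting $x=A(v)$ and integrating over one period gives
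$$\int_0^1(x-V(x))\,dx=\int(A-v)\,dA=\int(A-v)\,dv=\mu+\delta/2,$$
because $\int(A-v)\,d(A-v)=0$. ∎

**LEMMA 4.2.** *Suppose $\mathrm{CVaR}[W_B(t)]\le\kappa$ for all $t$, where $\kappa\ge0$. Put*
$$B'=B+\kappa,\quad f(t)=B'e^t-B,\quad D(t)=\int_0^t(f-\mathbb EN),\quad t_j=\ln(1+j/B').$$
*Then $D(t_j)\ge\frac{\delta j}{2(B'+1)}$ for all integers $0\le j\le(e-1)B'$, and*
$$(e-1+\beta)B-n+e\kappa\ \ge\ \frac{\delta\lfloor(e-1)B'\rfloor}{2(B'+1)}.\tag{3}$$

*Proof.* On $[0,1]$, the process $Z=N-f$ satisfies $Z(t)-\int_0^tZ=W_B(t)-\kappa$. Solving for $Z$ gives
$$Z(t)=W_B(t)-\kappa+\int_0^te^{t-t'}(W_B(t')-\kappa)\,dt'.$$
By subadditivity, $\mathrm{CVaR}[Z(t)]\le0$. In particular $f\ge\mathbb EN$, so $D$ is nondecreasing on $[0,1]$.

Let $t_j\le t\le t_{j+1}\le1$ and $x=f(t)-f(t_j)\in[0,1]$. The variable $Y_x=N(t)-f(t_j)-\int_0^{t_j}Z$ satisfies
$$Y_x-x=W_B(t)-\kappa+\int_{t_j}^tZ,$$
so $\mathrm{CVaR}[Y_x]\le x$. Lemma 4.1 gives $\int_0^1(f-\mathbb EN)\,dx\ge D(t_j)+\delta/2$. Since $dx=(B'+j+x)\,dt$,
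$$D(t_{j+1})-D(t_j)\ge\frac{D(t_j)+\delta/2}{B'+j+1}.$$
The bound on $D(t_j)$ follows by induction.

For (3), we use the exponential weighting familiar from ski rental [11]. By (2), every run satisfies
$$\int_1^\infty e^{1-t}W_B(t)\,dt=r-B-\int_0^1N.$$
The left side has mean at most $\kappa$. Also $\int_0^1\mathbb EN=(e-1)B'-B-D(1)$. Hence the left side of (3) is at least $D(1)$, and monotonicity of $D$ finishes the proof. ∎

### 4.2 A matching strategy and the proof of Theorem 3.1

The strategy buys each unit early with probability $\varepsilon$, and gives the earliest times to the runs that have paid most for local generation. This opposite ordering is the basic step of the rearrangement algorithm [14].

Fix $B\ge2$ and $\bar g\in(0,n]$. Let $g(t)=0$ until time $\delta/B^2$. After that, let
$$g'=B+g-\delta\{g\}$$
until $g$ reaches $\bar g$, at time $\bar t$, and then hold $g$ constant. *Stage $k$* is the part of this growth phase with $k-1\le g<k$.

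At the start of stage $k$, rank all runs in decreasing order of $R(t):=-\int_0^tN$, and let $U_k\in(0,1)$ be the rank. Buy unit $k$ if and when $g$ reaches $k-1+\min(1,U_k/\varepsilon)$.

**LEMMA 4.3.** *We have*
$$\bar t=\ln\Big(1+\frac{\bar g}B\Big)+\frac\delta2\Big(\frac1B-\frac1{B+\bar g}\Big)+O(\delta/B^2).\tag{4}$$
*If $\bar t\le1$ and $\bar g=\min(\lceil r\rceil,\,r+\delta/\varepsilon)$, the strategy is feasible for $B$.*

*Proof.* We have $\bar t=\delta/B^2+\int_0^{\bar g}dy/(B+y-\delta\{y\})$. The integrand equals
$$\frac1{B+y}+\frac{\delta\{y\}}{(B+y)^2}+O\Big(\frac{\delta}{(B+y)^3}\Big).$$
Replacing $\{y\}$ by $\frac12$ changes the integral by $O(\delta/B^2)$, which proves (4).

The variable $N(t)-\lfloor g\rfloor$ is Bernoulli with mean $\varepsilon\{g\}$. So $\mathrm{CVaR}[N]\le g$ and $\mathbb EN=g-\delta\{g\}$.

We claim that $R(t)$ has range at most $1/B$ for $t\le\bar t$. Its value at the start of stage $k$ is nonincreasing in $U_k$. Its increment within the stage is a constant minus $(t-X_k)^+$. This increment is nondecreasing in $U_k$, and its range is at most the stage length, which is at most $1/B$. A sum of two oppositely monotone functions has range at most the larger of their ranges. The claim follows by induction.

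For $\delta/B^2\le t\le\bar t$, it follows that
$$\mathrm{CVaR}[W_B(t)]\le g(t)-\int_0^t(g-\delta\{g\})+\frac\delta B-Bt=0.$$
Before this interval, $W_B=-Bt$. On $[\bar t,1]$, $W_B$ decreases. For $t\ge1$,
$$W_B(t)=W_B(1)+(t-1)(r-N(\bar t)).$$
If $\bar g=\lceil r\rceil$, then $N(\bar t)\ge r$ in every run. Otherwise $\lceil r\rceil-N(\bar t)$ is Bernoulli with mean $\varepsilon(\lceil r\rceil-r)$. In both cases $\mathrm{CVaR}[r-N(\bar t)]\le0$. ∎

*Proof of Theorem 3.1.* Write $B=(n+\Delta)/(e-1+\beta)$, so that $\Delta_n(\delta)$ is the infimum of the feasible $\Delta$. With $\kappa=0$, (3) gives $\Delta\ge0$ and hence $B\ge n/e$. It then gives $\Delta\ge(e-1)\delta/2-O(\delta/n)$.

Conversely, let $0\le\Delta\le3$, choose $\bar g$ as in Lemma 4.3, and put $\vartheta=\bar g-r$. Then $B+\bar g=eB-(\Delta-\vartheta)$. By (4) and $\ln(1+y)\le y$,
$$\bar t\le1-\frac{\Delta-\vartheta-(e-1)\delta/2}{eB}+O(\delta/B^2).$$
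So $\Delta$ is feasible once $\Delta\ge(e-1)\delta/2+\vartheta+K\delta/n$, for an absolute constant $K$. We always have $\vartheta\le\min(1,\delta/\varepsilon)$, and $\vartheta=0$ when $\beta=0$.

For the last claim, fix $\xi\in(0,1)$ and $\Delta=(e-1)\delta/2+2\xi$. We have $\vartheta\le\lceil r\rceil-r=\{\beta B\}$. If $\beta/(e-1+\beta)$ is irrational, this is below $\xi$ for infinitely many $n$. Now let $\xi\to0$. ∎

### 4.3 Preliminaries for Theorem 3.2

With $x_i=x_i(B)$, define the *savings* $S_k=\sum_{i\le k}(x_i-X_i)$. By induction, $\sum_{i\le k}(1+x_i)=(B+k)x_k$. Hence, for every $k\le N(t)$,
$$W_B(t)=(B+k)(x_k-t)-S_k+(B+r)(t-1)^++\sum_{k<i\le N(t)}(1+X_i-t).\tag{5}$$
The last sum is nonnegative when $t\le1+X_{k+1}$.

The next lemma is the usual greedy characterization of deterministic strategies (compare [1]).

**LEMMA 4.4.** *Let $r>0$ and $m=\lceil r\rceil$. Some deterministic strategy is feasible for $B$ if and only if $x_m(B)\le1$.*

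*Proof.* If $x_m\le1$, buy unit $k$ at $x_k$ for $k\le m$, and buy nothing else. Then (5) gives $W_B\le0$.

Conversely, a feasible strategy buys at least $m$ units, since otherwise $W_B\to\infty$. If $X_m>1$, then $W_B$ has positive slope on $[1,X_m)$. So $W_B(1)+m-N(1)\le W_B(X_m)\le0$, and the missing purchases can be moved to time 1 while keeping $W_B\le0$ on $[0,1]$.

We may thus assume $X_m\le1$. At $t=X_k$, (5) gives $(B+k-1)(x_k-X_k)\le S_{k-1}$. Induction yields $x_k\le X_k$ for all $k\le m$. ∎

The intervals in Theorem 3.2 alternate and cover $[0,n)$ up to endpoints. In each case, Lemma 4.4 shows that the stated $B^*$ is the least deterministically feasible value, and $1\le B^*\le n$. By right-continuity, feasibility at $\delta=1$ means that almost every run is feasible. This proves the formula for $\alpha_n(1)$.

Set $\theta=0$ in case (b), so that $n-\beta B^*=m-\theta$ in both cases. Write $c_k=c(B^*+k)$. We must find the supremum of the $\eta$ for which $B=B^*-\eta$ is feasible, and it suffices to consider $0<\eta\le\frac12$. By (2),
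$$W_B(t)=W_{B^*}(t)+\eta\min(t,1)+\beta\eta(t-1)^+.\tag{6}$$
Implicit constants may now depend on $n$ and $\beta$.

We use inequality versions of the delay equation in [4]. Write $\bar\psi(u)=\frac1\varepsilon\int_{u-\varepsilon}^u\psi$. Note that $\psi(u)=e^{-c(M)u/\varepsilon}$ satisfies $\bar\psi=M\psi$.

**LEMMA 4.5.** *Let $\psi:(0,a)\to[\zeta,1]$ be monotone, with $\zeta>0$. Suppose that on $(\varepsilon,a)$ either $M\psi\le\bar\psi$ with $M>1$, or $M\psi\ge\bar\psi$ with $0\le M<1$. Then $a\le\varepsilon\big(1+\ln(1/\zeta)/|c(M)|\big)$.*

*Proof.* If $M=0$, then $a\le\varepsilon$. Otherwise let $\phi(u)=e^{-c(M)(u/\varepsilon-1)}$. Put $F=(\psi-\phi)^+$ in the first case and $F=(\zeta\phi-\psi)^+$ in the second. Then $F=0$ on $(0,\varepsilon]$ and $F(u)\le\frac1{M\varepsilon}\int_0^uF$. By Grönwall's inequality, $F=0$. Thus $\zeta\le\phi$ on $(0,a)$ in the first case, and $\zeta\phi\le1$ in the second. ∎

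**LEMMA 4.6.** *Fix a strategy feasible for $B=B^*-\eta$, and compute $x_k$ and $S_k$ at $B^*$.*

*(i) For $\zeta\in(0,1)$, the event $G_\zeta$ that $S_k\le3^k\zeta$ for all $k\le m$ fails with probability at most $\varepsilon\sum_{k=1}^m\big(1+\ln(1/\zeta)/c_k\big)$.*

*(ii) Let $t^*=1+(n+1)/(1-\theta)$. For each fixed $w_0>0$, the probability that $W_B(t)\ge w_0$ for some $t\le t^*$ is $O(\varepsilon)$. Moreover, $\Pr(X_m>t^*)=O(\varepsilon)$.*

*Proof.* (i) Consider the runs whose first violation occurs at index $k$. Let $z=3^{k-1}\zeta$ and $M=B^*+k\ge2$. Rank these runs in decreasing order of $\psi=S_k-2z\in[\zeta,1]$.

Fix a rank $u>\varepsilon$. Runs of rank at most $u$ have $x_k-X_k=S_k-S_{k-1}\ge\psi(u)+z$. They have therefore bought unit $k$ by time $t=x_k-\psi(u)-z\le1$. By (5) and (6), a run of rank $u'\le u$ has
$$W_B(t)\ge M(\psi(u)+z)-S_k\ge M\psi(u)-\psi(u').$$
Conditioning on the ranks in $(u-\varepsilon,u)$, (1) gives $M\psi(u)\le\bar\psi(u)$. Apply Lemma 4.5 and sum over $k$.

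(ii) Feasibility implies $\Pr(W_B(t)>0)<\varepsilon$ for every $t$. The process $W_B$ decreases at rate at most $2n$, so a run that reaches $w_0$ stays positive for time $w_0/(2n)$. Fubini's theorem gives the first claim. If $X_m>t^*$, then $W_B(t^*)\ge-B+(1-\theta)(t^*-1)\ge1$, which gives the second. ∎

### 4.4 Proof of Theorem 3.2(a)

**No larger gain is possible.** Fix a strategy feasible for $B^*-\eta$, and let $\zeta=\eta/(2\cdot3^m)$. Here $x_m=x_m(B^*)=1$. On $G_\zeta$, put $L=\eta-S_m$. Then
$$L\ge\eta/2,\qquad X_m-1=S_{m-1}-S_m\le L,\qquad X_m\ge\frac1m\sum_{i\le m}X_i\ge\frac1{2m}.$$
By (5) and (6),
$$W_B(1+v)\ge L-\theta v\quad\text{whenever }(X_m-1)^+\le v\le X_m.\tag{7}$$

Rank the runs of $G_\zeta$ with $L\le\frac1{2m}$ in increasing order of $\psi=L$. At $v=\psi(u)$, inequality (7) applies to all ranks up to $u$. Hence $\theta\psi(u)\ge\bar\psi(u)$ for $u>\varepsilon$. By Lemma 4.5, these runs have probability at most $\varepsilon(1+\ln(2/\eta)/|c(\theta)|)$.

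A run of $G_\zeta$ with $L>\frac1{2m}$ and $X_m\le t^*$ reaches $W_B\ge(1-\theta)/(2m)$, by (7) with $v=(X_m-1)^+$. By Lemma 4.6(ii), the remaining runs of $G_\zeta$ therefore have probability $O(\varepsilon)$.

Adding the bound of Lemma 4.6(i) gives $1\le\varepsilon\big(O(1)+\ln(1/\eta)/\gamma\big)$. Thus $\eta=O(e^{-\gamma/\varepsilon})$.

**The gain is attained.** Let $\eta=e^{-\gamma/\varepsilon}/K$ for a large constant $K$, and let $\varepsilon$ be small. Now compute $x_k$ and $S_k$ at $B=B^*-\eta$. Put
$$\omega=x_m-1,\quad\theta'=m-r=\theta-\beta\eta,\quad\omega'=\frac{(B+m-1)\omega}{1-\theta'},\quad\zeta=(B+m)\omega+\omega'.$$
The numbers $\omega,\omega',\zeta$ are positive and $O(\eta)$. Fix a positive constant $a_0<1/(B^*+m)$ with $a_0e^{c_k}\le1$ for all $k\le m$.

By default, a run buys unit $k$ at $\min(x_k,1)$ for $k\le m$, and buys no other unit. Each run belongs to one group and departs from the default once.

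- In *group $k$*, for $1\le k\le m$, the run of rank $u$ buys unit $k$ at $x_k-\psi_k(u)$, where $\psi_k(u)=a_0e^{-c_ku/\varepsilon}$.
- In the *late group*, present only if $\beta>0$, the run of rank $u$ buys unit $m$ at $1+\chi(u)-\omega'$, where $\chi(u)=\zeta e^{|c(\theta')|u/\varepsilon}$.

Each group uses ranks $u>0$ for which its function lies in $[\zeta,a_0]$. The total available mass is $\varepsilon\ln(a_0/\zeta)(1/\gamma+O(\eta))$. This is at least 1 for large $K$ and small $\varepsilon$. Truncate the groups to total mass 1.

First let $t<1$. Choose $k$ with $x_{k-1}\le t<x_k$, and put $y=x_k-t$ and $M=B+k$. A run with $k-1$ units has $W_B\le(M-1)y-1\le0$. Only group $k$ can hold more units, and only if $y\le a_0$.

In that case write $y=\psi_k(u)$ with $u\ge0$. A run of group $k$ with rank $u'\le u$ has $W_B=My-\psi_k(u')$. All other runs have $W_B\le My-1\le My-\psi_k(u-\varepsilon)$. Taking this last value as $w$ in (1) gives
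$$\mathrm{CVaR}[W_B(t)]\le My-\bar\psi_k(u)=-\eta y\le0.$$

Now let $t\ge1$ and $y=t-1+\omega'$. By (5):

- Runs in groups $1,\dots,m$ have $S_m\ge\zeta$, so $W_B\le-\theta'y$.
- A late run that has not yet bought unit $m$ has $y<1$, so $W_B=-1+(1-\theta')y\le-\theta'y$.
- A late run of rank $u'$ that has bought unit $m$ has $\chi(u')\le y$ and $W_B=\chi(u')-\theta'y$.

If $\beta=0$, this shows $W_B\le0$. Otherwise write $y=\chi(u)$ with $u\in\mathbb R$, and take $w=\chi(u-\varepsilon)-\theta'y$ in (1). This gives $\mathrm{CVaR}[W_B(t)]\le\bar\chi(u)-\theta'y=0$. ∎

### 4.5 Proof of Theorem 3.2(b)

Put $\lambda=\beta\eta$, so that $r=m+\lambda$, and write $X=X_{m+1}$. We show that the supremum of the feasible $\lambda$ is $(1+o(1))\varepsilon J(s)$. Note that $J'(y)=2y$ for $y\le\frac12$ and $J'(y)=1/(2-2y)$ for $y\ge\frac12$, so $J'$ is increasing.

**The gain is attained.** Fix $\xi\in(0,1)$, let $\lambda=(1-\xi)\varepsilon J(s)$, and let $\varepsilon$ be small. Buy unit $k\le m$ at $x_k(B)<1$, so that $W_B\le0$ before time 1. Put
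$$s'=(B+m)(1-x_m(B))=s-O(\varepsilon),\qquad h(t)=s'-\lambda(t-1),$$
and let $t_h$ be the zero of $h$.

Give $X$ the density $\varepsilon J'(h(t+1))$ from time 1 until its mass reaches 1. This happens before $t_h-1$, because $\varepsilon J(s'-\lambda)/\lambda>1$. Buy no further units. By (5), for $t\ge1$,
$$W_B(t)=-h(t)+(1+X-t)\mathbf 1[X\le t].$$

For $t\le t_h$, let $y=h(t)$. The density of $X$ on $[t-1,t]$ is at most $\varepsilon J'(y)$. With $w=(2y-1)^+$, (1) bounds the CVaR of the second term by $w+J'(y)(1-w)^2/2=y$. For $t\ge t_h$, every run has $W_B(t)\le(\lambda-1)(t-t_h)\le0$. So the strategy is feasible.

**No larger gain is possible.** Fix $\xi\in(0,1-s)$ and a feasible strategy. Let $\zeta=\xi/3^m$, and now put $h(t)=s+\xi-\lambda(t-1)$. On $G_\zeta$, (5) and (6) give
$$W_B(t)\ge-h(t)+(1+X-t)\mathbf 1[X\le t]\quad\text{for }\max(1,X_m)\le t\le X+1.\tag{8}$$
They also give $W_B(X)\ge1-s-\xi>0$ whenever $X<\infty$. By Lemma 4.6, with probability $1-O(\varepsilon)$ a run lies in $G_\zeta$ and has $X_m\le t^*<X$.

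If $t>t^*$ and $h(t)<0$, every such run with $X>t$ has $W_B(t)>0$. So those with $h(X)<0$, including those with $X=\infty$, have probability at most $\varepsilon$. The rest have probability $a=1-O(\varepsilon)$. Rank them in increasing order of $X=\tau(u)$, and put $y(u)=h(\tau(u))\in[0,s+\xi]$.

Fix $u\in(\varepsilon,a-\varepsilon)$ and $q\in(0,1]$, and let $t=\tau(u)$. Take the runs with rank in $(u-q\varepsilon,u)$ and $X\ge t-1$. Complete them to an event of probability $\varepsilon$ using ranks above $u$. By (1) and (8),
$$y(u)\ge\frac1\varepsilon\int_0^{q\varepsilon}\big(1+\tau(u-z)-\tau(u)\big)^+dz\ge q-\frac1{\varepsilon\lambda}\int_0^{q\varepsilon}\big(y(u-z)-y(u)\big)dz.\tag{9}$$

Fix a partition $0=y_0<\dots<y_I=s+\xi$. The ranks with $y(u)\in[y_{i-1},y_i]$ form an interval, of length $a_i$ say. Integrate (9) over this interval with $\varepsilon$ removed at each end. The integral of $y(u-z)-y(u)$ over $u$ telescopes to at most $z(y_i-y_{i-1})$. With $q=\min(1,2y_i)$, we obtain
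$$a_i\le2\varepsilon+\frac\varepsilon\lambda\cdot\frac{q^2(y_i-y_{i-1})}{2(q-y_i)}=2\varepsilon+\frac\varepsilon\lambda J'(y_i)(y_i-y_{i-1}).$$

Since $\sum_ia_i\ge1-O(\varepsilon)$, we have $\limsup_{\varepsilon\to0}\lambda/\varepsilon\le\sum_iJ'(y_i)(y_i-y_{i-1})$. Refining the partition and letting $\xi\to0$ gives $\limsup\lambda/\varepsilon\le J(s)$. The gain in ratio is $(1-\beta)\lambda/(\beta n)$, as claimed. ∎

### 4.6 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Let $v$ be the expected running peak of $A$. It is a nondecreasing function of time, determined by the input seen so far. Let $v_{\rm end}$ be its final value. By Jensen's inequality,
$$\mathbb E[A]\ge\int p\,d+\int(p_g-p)(d-v)^++v_{\rm end}.$$

The algorithm $A'$ samples one uniform $U\in(0,1)$ and draws $\min(d,N')$ from the grid, where
$$N'=\lceil v\rceil-\mathbf 1\big[U<\varepsilon(\lceil v\rceil-v)\big].$$
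The cap $N'$ is nondecreasing in time, so the peak is at most its final value. Since $d$ is an integer, $\mathrm{CVaR}[(d-N')^+]\le(d-v)^+$ at every time.

The variable $N'-\lceil v\rceil+1$ is Bernoulli with mean $1-\varepsilon(\lceil v\rceil-v)$. Hence $\mathrm{CVaR}[N']\le\min(\lceil v\rceil,\,v+\delta/\varepsilon)$. Subadditivity proves the first claim.

For the second claim, let $A$ run an $\alpha_\infty$-competitive Bahncard strategy [8] on each demand layer $\mathbf 1[d\ge k]$, as in [18]. The offline optimum is the sum of the layer optima, so $\mathbb E[A]\le\alpha_\infty\mathrm{OPT}$.

For the lower bound, apply (3) to block loads with $B=n/(e-1+\beta)$. Letting $n\to\infty$ gives $e\kappa\ge(e-1)\delta/2$. ∎

*Proof of Theorem 3.4.* Robustness $\rho$ means that the strategy used for each prediction is feasible for $B=n(\rho-1)\ge n$. In Lemma 4.2 with $\kappa=0$, we have $t_n=\ln\frac\rho{\rho-1}\le\ln2$.

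If the prediction and the duration both equal 2, then $\mathrm{OPT}=n$ and unit $k$ costs at least $1+\min(X_k,t_n)$. Hence
$$\mathbb E[\mathrm{ALG}]\ge n+\int_0^{t_n}(n-f)+D(t_n)\ge n\rho\,t_n+\frac{\delta n}{2(B+1)},$$
which proves the lower bound.

For the upper bound, buy all units at time 1 if the prediction is below 1. This is 1-consistent and 2-robust. Otherwise use the strategy of Lemma 4.3 with $\bar g=n$, for which $\bar t\le1$ when $n$ is large. It pays nothing after $\bar t$, so feasibility bounds its expected cost by $\rho n\bar t$. By (4), its consistency is at most
$$\rho\,\bar t=\rho\,t_n+\frac\delta{2B}+O\Big(\frac{\delta}{nB}\Big).\qquad∎$$

## 5. REFERENCES

[1] John Augustine, Sandy Irani, and Chaitanya Swamy. Optimal power-down strategies. *SIAM Journal on Computing*, 37(5), 2008.

[2] Mateusz Basiak, Marcin Bienkowski, Yongho Shin, and Agnieszka Tatarczuk. Pure tail constraints for online problems. arXiv:2609.35337, 2026.

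[3] Jackson Bibbens, Adam Lechowicz, Nicolas Christianson, Bo Sun, and Mohammad Hajiesmaili. Peak-aware one-way trading: Competitive and learning-augmented algorithms for energy procurement. arXiv:2610.31447, 2026.

[4] Nicolas Christianson, Bo Sun, Steven Low, and Adam Wierman. Risk-sensitive online algorithms. In *COLT*, 2024. Full version: arXiv:2405.09859.

[5] Qiming Cui and Michael Dinitz. Controlling tail risk in two-slope ski rental. In *WAOA*, pages 81–96, 2025.

[6] Michael Dinitz, Sungjin Im, Thomas Lavastida, Benjamin Moseley, and Sergei Vassilvitskii. Controlling tail risk in online ski-rental. In *SODA*, pages 4247–4263, 2024.

[7] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1):101–139, 2001.

[8] Rudolf Fleischer. On the Bahncard problem. *Theoretical Computer Science*, 268(1):161–174, 2001.

[9] Hiroshi Fujiwara, Takuma Kitano, and Toshihiro Fujito. On the best possible competitive ratio for multislope ski rental. In *ISAAC*, 2011.

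[10] Lukas Himmelreich, Nicolas Christianson, and Adam Wierman. Risk-sensitive peak-aware energy scheduling: Competitive and learning-augmented algorithms. Extended abstract, *LATA*, 2026. Full version in *ACM e-Energy*, 2026.

[11] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6):542–571, 1994.

[12] Russell Lee, Mohammad H. Hajiesmaili, and Jian Li. Learning-assisted competitive algorithms for peak-aware energy scheduling. arXiv:1911.07972, 2019. (Risk-neutral algorithms with predictions, to which Theorem 3.3 applies.)

[13] Zvi Lotker, Boaz Patt-Shamir, and Dror Rawitz. Rent, lease, or buy: Randomized algorithms for multislope ski rental. *SIAM Journal on Discrete Mathematics*, 26:718–736, 2012.

[14] Giovanni Puccetti and Ludger Rüschendorf. Computation of sharp bounds on the distribution of a function of dependent risks. *Journal of Computational and Applied Mathematics*, 236(7), 2012.

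[15] Manish Purohit, Zoya Svitkina, and Ravi Kumar. Improving online algorithms via ML predictions. In *NeurIPS*, 2018.

[16] R. Tyrrell Rockafellar and Stanislav Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26(7), 2002.

[17] Alexander Wei and Fred Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. In *NeurIPS*, 2020.

[18] Ying Zhang, Mohammad H. Hajiesmaili, Sinan Cai, Minghua Chen, and Qi Zhu. Peak-aware online economic dispatching for microgrids. *IEEE Transactions on Smart Grid*, 9(1):323–335, 2018.
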